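# Sandwich inference in sparse vector autoregression model with more series than observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference after nonconcave penalization of a sparse vector autoregression (VAR) rests on a sandwich covariance estimator. Its consistency is known when the dimension $p$ and the number $s$ of nonzero coefficients are both small relative to the sample size $N$. We ask how far these restrictions can be lifted when the innovation covariance is unstructured, and we find three thresholds. If the series depend on their own first lags, the usual sandwich is consistent exactly when $p=o(N)$. For networks of bounded degree, its Wald ellipsoid nevertheless has correct coverage for $s=o(N^{4/3})$, and the exponent $4/3$ is sharp. Lastly, a time-ordered sandwich is consistent in operator norm for $s=o(N^2)$. It attains the minimax rate $\sqrt s/N$, and no estimator is uniformly consistent beyond this range.

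**MSC 2020 subject classifications:** Primary 62M10, 62H12; secondary 62F25, 62J07.

**Keywords and phrases:** High dimensional time series, oracle property, sandwich estimator, Wald statistic, minimax rate.

## 1. Introduction

Nonconcave penalties such as SCAD [10] and MCP [18] are attractive for large time series models because they allow inference after selection. Consider a $p$-dimensional VAR with $N$ observations, and let $\mathcal S$ be the set of its $s$ nonzero coefficients. Zhu [20] establishes the oracle property of the penalized estimator $\widehat\beta$ and proposes to estimate its asymptotic covariance $\Sigma_{\mathcal S}$ by

$$\widehat\Sigma_{\mathcal S}=\widehat H^{-1}\widehat M\widehat H^{-1},\qquad \widehat H=(I_p\otimes\widehat\Gamma)^{(\mathcal S)},\qquad \widehat M=(\widehat\Sigma_e\otimes\widehat\Gamma)^{(\mathcal S)}.\tag{1.1}$$

Here $\widehat\Gamma$ and $\widehat\Sigma_e$ are the sample covariances of the regressors and the residuals, and the superscript denotes a principal submatrix. The same construction underlies the panel-corrected standard errors of [5].

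Although selection tolerates an exponentially large $p$, Theorem 4 of [20] justifies (1.1) only for $p=o(N)$ and $s=o(N)$. The first restriction is attributed there to the $O(p^2)$ parameters of the innovation covariance $\Sigma_e$. However, (1.1) uses $\widehat\Sigma_e$ only through its products with $\widehat\Gamma$. It is therefore natural to ask how large a system this inference can actually handle.

Related work does not settle the question. Debiasing methods treat finitely many coefficients [19], or use maximum-type statistics with a sparse $\Sigma_e$ [13]. The estimator of [9] allows a large cross section, but its rank is at most $N$, so it cannot be consistent in operator norm for $s>N$. Hadamard products of *independent* sample covariance matrices have been studied in the quadratic regime [1, 6]. Those results concern the limiting spectral distribution, whereas the two factors of $\widehat M$ are built from the same innovations and involve estimated residuals.

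We answer the question in three parts, assuming no sparsity or factor structure for $\Sigma_e$.

(a) We identify the bias of (1.1). For series with own first lags, $p=o(N)$ is necessary. The cause is the feedback from innovations to later regressors.

(b) Removing this feedback gives an estimator that is consistent in operator norm for $s=o(N^2)$. We prove a matching minimax lower bound.

(c) For networks of bounded degree, the Wald statistic based on (1.1) behaves like a $\chi^2_s$ variable shifted by $\theta_Ns^2/N^2$, with $\theta_N$ explicit. Its ellipsoid is thus valid for $s=o(N^{4/3})$, even where (1.1) is inconsistent.

The bias in (a) is a relative of the bias of $\mathrm{tr}(\widehat\Sigma^2)$ corrected in [2]. The exponent in (c) is the classical $2/3$ for chi-square approximations [16, 12], applied to an effective sample size $N^2$. Our main tools are the matrix chaos inequalities of [3], the graph sum bounds of [15], and the second order Poincaré inequality of [7].

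Section 2 describes the model, and Section 3 states the results. Section 4 works out two examples, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Sandwich estimation in vector autoregression

### 2.1. Model and notations

We observe the stationary process

$$X_t=A_1X_{t-1}+\cdots+A_dX_{t-d}+e_t\tag{2.1}$$

at times $1-d,\dots,N$, where the $e_t$ are independent $N(0,\Sigma_e)$ vectors. Put $x_t=(X_{t-1}^\top,\dots,X_{t-d}^\top)^\top$ and $B=(A_1,\dots,A_d)^\top$. Let $\mathcal Y,\mathcal X,\mathcal E$ have rows $X_t^\top,x_t^\top,e_t^\top$ for $1\le t\le N$, so that $\mathcal Y=\mathcal XB+\mathcal E$. The vector $\beta=\mathrm{vec}(B)$ has length $q=dp^2$, and the penalized objective is

$$\frac1{2N}\|\mathcal Y-\mathcal XB\|_F^2+\sum_{j,i}p_\lambda(|B_{ji}|).\tag{2.2}$$

The support $\mathcal S$ consists of the pairs $a=(j,i)$ with $B_{ji}\ne0$. Its *degree* $k$ is the largest number of its elements in one row or one column. The oracle estimator $\widehat B$ is the least squares estimator with support $\mathcal S$. Set $\widehat{\mathcal E}=\mathcal Y-\mathcal X\widehat B$, $\widehat\Sigma_e=\widehat{\mathcal E}^\top\widehat{\mathcal E}/N$ and $\widehat\Gamma=\mathcal X^\top\mathcal X/N$. With $\Gamma_h=E(x_{t+h}x_t^\top)$, define

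$$H_h=(I_p\otimes\Gamma_h)^{(\mathcal S)},\qquad M_h=(\Sigma_e\otimes\Gamma_h)^{(\mathcal S)},\qquad \Sigma_{\mathcal S}=H^{-1}MH^{-1},$$

where $H=H_0$ and $M=M_0$. The score $\xi=N^{-1/2}\mathrm{vec}(\mathcal X^\top\mathcal E)_{\mathcal S}$ has covariance $M$, and $\sqrt N(\widehat\beta_{\mathcal S}-\beta_{\mathcal S})=\widehat H^{-1}\xi$.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\circ$ for the entrywise product. A vector $v\in\mathbb R^{\mathcal S}$ is identified with the matrix $V$ that has these entries on $\mathcal S$ and zeros elsewhere. Arrays indexed by two times $(u,t)$ are regarded as Euclidean vectors. The orthogonal projection onto Toeplitz arrays, which depend only on $u-t$, is denoted by $P$.

### 2.2. Measure of stability

We keep the stability measures of [4] bounded. Let $\mathcal A(z)=I_p-\sum_lA_lz^l$.

**(C1)** (Stability) The lag $d$ is fixed, and $\mathcal A(z)$ is invertible for $|z|\le1$. The eigenvalues of $\Sigma_e$, and those of $\mathcal A^*(z)\mathcal A(z)$ for $|z|=1$, lie in a fixed interval $[\kappa^{-1},\kappa]$.

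Constants $c,C$ may depend on $d$ and $\kappa$. By Proposition 2.3 of [4], the eigenvalues of $\Gamma_0$, and hence those of $H$ and $M$, lie in $[c,C]$. The feedback from innovations to regressors is described by

$$\Psi_h=E(x_{t+h}e_t^\top),\qquad\psi_h=\mathrm{vec}(\Psi_h)_{\mathcal S},$$

both of which vanish for $h\le0$. Since $\|A_l\|\le\sqrt\kappa$, the inverse of $\mathcal A$ stays bounded on a disc of radius $1+c$. Cauchy's estimate then gives, for some $\varrho<1$,

$$\|\Gamma_h\|+\|\Psi_h\|\le C\varrho^{|h|},\qquad\|\psi_h\|\le C\varrho^{|h|}\sqrt{\min(p,s)}.\tag{2.3}$$

## 3. Theoretical properties

### 3.1. Local optimality

We first check that the oracle estimator and $\Sigma_{\mathcal S}$ remain the relevant objects when $s$ exceeds $N$.

**(C2)** (Sparsity) $k\le\sqrt N/\log N$ and $s=o(N^2)$.

**(C3)** (Minimum Signal) The penalty is SCAD or MCP, and is constant on $[\gamma\lambda,\infty)$. Moreover, $\log q\le N$, $\lambda\gg\sqrt{k\log(qN)/N}$ and $\min_{a\in\mathcal S}|\beta_a|\ge(\gamma+1)\lambda$.

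**(C4)** (Bounded Degree) $k$ is bounded, $s\to\infty$, and $s\le N^{2-\epsilon}$ for a fixed $\epsilon>0$.

Condition (C4) implies (C2) and is used only for distributional results. Under it, constants may also depend on the bound for $k$.

**Proposition 1.** *(a) Under (C1)–(C3), the oracle estimator is a strict local minimizer of (2.2) with probability tending to one.*

*(b) Under (C1) and (C4), for deterministic unit vectors $w$ there are deterministic numbers $b_N(w)$ such that*

$$\frac{\sqrt N\,w^\top(\widehat\beta_{\mathcal S}-\beta_{\mathcal S})-b_N(w)}{(w^\top\Sigma_{\mathcal S}w)^{1/2}}\to_dN(0,1).$$

Appendix A.4 contains the proof. Part (a) is the standard argument of [11], applied to each equation. As in [20], our results concern this local minimizer. We state them for the oracle estimator, so (C3) is not needed again.

### 3.2. Deviation bounds

The starting point is that $\widehat M$ is a Gram matrix in dimension $N^2$:

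$$\widehat M=\widehat K^\top\widehat K,\qquad\widehat Kv=N^{-1}\mathcal XV\widehat{\mathcal E}^\top.$$

With innovations in place of residuals, this map is $K+\bar K$, where

$$(Kv)_{ut}=N^{-1}(x_u^\top Ve_t-\psi_{u-t}^\top v),\qquad(\bar Kv)_{ut}=N^{-1}\psi_{u-t}^\top v.$$

The map $K$ is centered. The map $\bar K$ is deterministic, and its values are Toeplitz arrays that vanish for $u\le t$. Define

$$\rho_N=\rho(s,k)=\frac{\sqrt s}N+\sqrt{\frac kN}\log^3N,$$

which tends to zero under (C2).

**Proposition 2.** *Let $(y_t,z_t)$ be a centered stationary Gaussian process whose autocovariance matrices have norms summing to at most $C$. Let $\mathcal T$ be a set of at most $s\le N^3$ pairs, of degree at most $k$. For $I,J\subset\{1,\dots,N\}$ and $v\in\mathbb R^{\mathcal T}$, put*

$$Fv=N^{-1}\big(y_u^\top Vz_t-Ey_u^\top Vz_t\big)_{u\in I,\,t\in J}.$$

*Then, with $\rho=\rho(s,k)$,*

$$E\Big\|F^\top F-\frac{|I||J|}{N^2}\{\mathrm{cov}(z_t)\otimes\mathrm{cov}(y_t)\}^{(\mathcal T)}\Big\|\le C(\rho+\rho^2).\tag{3.1}$$

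*If $I=J=\{1,\dots,N\}$, then also $E\|PF\|\le C\rho$.*

**Proposition 3.** *Under (C1) and (C2),*

$$E\|\widehat H-H\|\le C\sqrt{k/N}\log N,\qquad\|\widehat K-K-\bar K\|=O_p(\rho_N).$$

These are proved in Appendices A.2 and A.3. Neither bound involves $p$, so they apply when $\widehat\Sigma_e$ itself is singular.

### 3.3. Covariance estimation

The term $\bar K$ does not average out. It produces the positive semidefinite bias

$$\Lambda=\frac1N\sum_{h=1}^{N-1}\Big(1-\frac hN\Big)H^{-1}\psi_h\psi_h^\top H^{-1}.$$

**Theorem 1 (Feedback Bias).** *Under (C1) and (C2),*

$$\|\widehat\Sigma_{\mathcal S}-\Sigma_{\mathcal S}-\Lambda\|=O_p\{\rho_N(1+\|\Lambda\|)\}.$$

*Hence $\|\widehat\Sigma_{\mathcal S}-\Sigma_{\mathcal S}\|\to_p0$ if and only if $\|\Lambda\|\to0$. If $A_1$ has $p_0$ nonzero diagonal entries, then*

$$cp_0/N\le\|\Lambda\|\le C\min(p,s)/N.$$

See Appendix B.1 for the proof. When a fixed fraction of the series have own first lags, consistency is therefore equivalent to $p=o(N)$. Otherwise it fails for a single deterministic contrast, the leading eigenvector of $\Lambda$.

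The form of $\bar K$ suggests a remedy, which is to pair residuals only with earlier regressors. Let $\widehat\Gamma_I$ be the average of $x_tx_t^\top$ over $t\le N/2$. Let $\widehat\Sigma_{e,J}$ be the average of $\widehat e_t\widehat e_t^\top$ over $t>N/2$, with residuals from the full-sample fit. The *time-ordered sandwich* is

$$\widetilde\Sigma_{\mathcal S}=\widehat H^{-1}(\widehat\Sigma_{e,J}\otimes\widehat\Gamma_I)^{(\mathcal S)}\widehat H^{-1}.$$

It is positive semidefinite and has no tuning parameter.

**Theorem 2 (Consistency).** *Under (C1) and (C2), $\|\widetilde\Sigma_{\mathcal S}-\Sigma_{\mathcal S}\|=O_p(\rho_N)$.*

**Theorem 3 (Lower Bound).** *Let $d=1$ and let $A_1=\phi I_p$ be known, with $0<|\phi|<1$, so that $s=p$ and $k=1$. There are absolute constants $c_0,C_0>0$ such that, for $s\ge C_0N$, every estimator $\check\Sigma$ satisfies*

$$\sup_{\Sigma_e}\ \Pr\Big\{\|\check\Sigma-\Sigma_{\mathcal S}\|\ge c_0(1-\phi^2)\min\Big(1,\frac{\sqrt s}N\Big)\Big\}\ge\frac18.$$

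*The supremum is over $\Sigma_e$ with eigenvalues in $[1/20,20]$.*

The proofs are in Appendices B.2 and B.3. The bound in Theorem 2 is uniform over models satisfying (C1) with at most $s$ coefficients and degree at most $k$. For $\kappa\ge20$, the minimax rate over this class is thus $\sqrt s/N$ whenever (C2) holds and $s\ge Nk\log^6N$.

### 3.4. Wald confidence ellipsoid

We now return to the unmodified estimator (1.1). Simultaneous inference is based on

$$W=N(\widehat\beta_{\mathcal S}-\beta_{\mathcal S})^\top\widehat\Sigma_{\mathcal S}^{-1}(\widehat\beta_{\mathcal S}-\beta_{\mathcal S})=\xi^\top\widehat M^{-1}\xi.$$

For $a=(j,i)$ and $b=(j',i')$ in $\mathcal S$, let $(L_{gh})_{ab}=(\Psi_g)_{ji'}(\Psi_h)_{j'i}$. Since $v^\top L_{gh}v'=\mathrm{tr}(V^\top\Psi_gV'^\top\Psi_h)$, we have $\|L_{gh}\|\le\|\Psi_g\|\|\Psi_h\|$. Define

$$m_h=\frac{\mathrm{tr}(M^{-1}M_h)}s,\qquad l_{gh}=\frac{\mathrm{tr}(M^{-1}L_{gh})}s,\qquad\nu_h=m_h-\frac{\mathrm{tr}(H^{-1}H_h)}s+\sum_gl_{g,h-g},$$

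$$\theta_N=\sum_hm_h^2+\sum_{g,h}l_{gh}^2-\min_v\Big\{\sum_h(\nu_h-\psi_h^\top v)^2+Nv^\top Mv\Big\}.\tag{3.2}$$

All sums run over the integers, and (2.3) gives $|\theta_N|\le C$.

**Theorem 4 (Wald Statistic).** *Under (C1) and (C4), there are variables $Z_N\to_dN(0,1)$ such that*

$$W=s+\sqrt{2s}\,Z_N+\theta_N\frac{s^2}{N^2}+O_p(\tau_N\log^CN),\tag{3.3}$$

*where $\tau_N=(s/N)^{1/2}+(s/N)^{3/2}+s^{5/2}/N^3$. The remainder is $o_p(\sqrt s+s^2/N^2)$. Consequently:*

*(a) If $s=o(N^{4/3})$, then $\Pr(W\le\chi^2_{s,1-\alpha})\to1-\alpha$.*

*(b) If $s/N^{4/3}\to c_*\in(0,\infty]$ and $\theta_N\to\theta\ne0$, then*

$$\Pr(W\le\chi^2_{s,1-\alpha})\to\Phi\big(z_{1-\alpha}-\theta c_*^{3/2}/\sqrt2\big).$$

Appendix B.4 gives the proof. The bias $\Lambda$ can be large, but it is concentrated in a few directions, which is why the ellipsoid remains valid beyond $p\asymp N$.

## 4. Examples

### 4.1. Own lags with correlated innovations

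Let $d=1$ and $A_1=\phi I_p$ with $0<|\phi|<1$, and let $\Sigma_e$ be any matrix allowed by (C1). Denote its diagonal by $\sigma\in\mathbb R^p$ and its correlation matrix by $R_e$. Then $\Gamma_h=\phi^{|h|}\Sigma_e/(1-\phi^2)$, and $\psi_h=\phi^{h-1}\sigma$ for $h\ge1$. Hence

$$\Sigma_{\mathcal S}=(1-\phi^2)R_e\circ R_e,\qquad\Lambda=\{1+O(N^{-1})\}\frac{1-\phi^2}N\mathbf 1\mathbf 1^\top.\tag{4.1}$$

For $\Sigma_e=I_p$, the estimator (1.1) inflates the variance of the average coefficient by the factor $1+p/N$.

Next, $m_h=\phi^{|h|}$, and $l_{gh}=(1-\phi^2)\phi^{g+h-2}$ for $g,h\ge1$. Thus $\nu_h=(1-\phi^2)(h-1)\phi^{h-2}$ for $h\ge2$, and $\nu_h=0$ otherwise. Summing gives $\sum\nu_h^2=\sum m_h^2$, $\sum l_{gh}^2=1$ and $\sum\nu_h\phi^{h-1}=\phi/(1-\phi^2)$. With $\pi_N=\sigma^\top M^{-1}\sigma/N\asymp p/N$, we obtain

$$\theta_N=1+\frac{\phi^2}{1-\phi^2}\cdot\frac{\pi_N}{\pi_N+1-\phi^2}\ \ge1.$$

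Under (C4), the coverage therefore tends to $1-\alpha$ if and only if $p=o(N^{4/3})$. For $\phi=0.5$ and $p\sim N^{4/3}$, a nominal 95% ellipsoid has limiting coverage of about 76%.

### 4.2. Acyclic networks

Suppose that $\Sigma_e$ is diagonal and that the directed graph of the VAR has no cycles or self-loops. No innovation then reaches a regressor of its own equation. Therefore $\psi_h=0$, $l_{gh}=0$ and $\nu_h=0$, which gives $\Lambda=0$ and $\theta_N=\sum m_h^2\ge1$.

Here (1.1) is consistent for $s=o(N^2)$, yet its ellipsoid fails at $s\asymp N^{4/3}$. Together, the two examples show that neither consistency of the sandwich nor validity of its ellipsoid implies the other.

## 5. Conclusion

Sandwich inference in a sparse VAR changes its behavior at three scales. Feedback biases the usual estimator at $p\asymp N$, the chi-square calibration fails at $s\asymp N^{4/3}$, and the covariance ceases to be estimable at $s\asymp N^2$.

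Several questions remain. First, we have assumed Gaussian innovations and have not tracked the dependence on $\kappa$. Second, Theorem 4 is proved only for bounded degree. Lastly, (3.3) shows that subtracting $\theta_Ns^2/N^2$ restores the calibration for $s\le N^{3/2-\epsilon}$. A feasible correction that works for all $s=o(N^2)$ would be of interest.

## Appendix A: Proof of the propositions

### A.1. Useful lemmas

Colons denote Wick products. For a Gaussian polynomial of bounded degree with values in a normed space, all moments of the norm are comparable [8, Section 3.2]. We use this without further comment. Coordinates that do not occur in the support can be discarded, so the dimensions in all applications of Lemma 1 are polynomial in $N$.

Consider a random matrix

$$Y_{ab}=\sum_{\alpha_1,\dots,\alpha_r}\mathcal B_{\alpha_1\cdots\alpha_rab}:\!g_{\alpha_1}\cdots g_{\alpha_r}\!:.$$

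We call $\alpha_1,\dots,\alpha_r$ its *legs*. A *flattening* is a matrix obtained by distributing the $r+2$ indices of $\mathcal B$ between rows and columns. Let $\sigma_*$ be the largest norm of a flattening with $a$ in the rows and $b$ in the columns. Let $v_*$ be the largest norm of a flattening with $a,b$ in the columns and at least one leg in the rows.

**Lemma 1.** *If $g$ is centered Gaussian with $\|\mathrm{cov}(g)\|\le C$, and all dimensions are at most $N^C$, then*

$$E\|Y\|\le C_r\min\{\sigma_*\log^{r/2}N,\ \sigma_*+v_*\log^{(r+2)/2}N\}.$$

*Proof.* When each leg carries an independent standard Gaussian vector, these bounds are Theorems 2.4 and 2.5 of [3]. To reduce to that case, write $g=r^{-1/2}\sum_lg^{(l)}$ with independent copies $g^{(l)}$. Then

$$E\big(g^{(1)}_{\alpha_1}\cdots g^{(r)}_{\alpha_r}\mid g\big)=r^{-r/2}:\!g_{\alpha_1}\cdots g_{\alpha_r}\!:,$$

so Jensen's inequality decouples the legs. Adding independent Gaussian noise raises the covariance of each leg to $CI$. By Jensen's inequality again, this does not decrease the expected norm. □

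The next lemma is a bound of masked covariance type [14].

**Lemma 2.** *Let $\mathcal T$ be as in Proposition 2. Write row indices in $\mathcal T$ as $a=(a_1,a_2)$ and column indices as $b=(b_1,b_2)$, each with either ordering of the two coordinates. Let*

$$Y_{ab}=Q_{a_1b_1}\sum_t:\!g_{ta_2}g'_{tb_2}\!:,$$

*where $Q$ is deterministic, the sum has at most $N$ terms, and $(g,g')$ is centered Gaussian with covariance of bounded norm. Then $E\|Y\|\le C\|Q\|(\sqrt{Nk}+k)\log N$.*

*Proof.* If both legs are in the columns, the Gram matrix of the rows is block diagonal in $a_2$. Each block is dominated by a principal submatrix of $NkQQ^\top$. The case of both legs in the rows is symmetric. If each leg is on the side of its own index, the flattening is a direct sum of copies of $(Q_{a_1b_1})_{a,b}$, which has norm at most $k\|Q\|$. In the remaining case it is a direct sum, over $(t,a_2,b_2)$, of submatrices of $Q$. Now apply Lemma 1. □

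For the remaining two lemmas, assume (C1) and (C4). Put $\delta=\sqrt s/N+N^{-1/2}$. Write $Z\prec b$ if $(E|Z|^n)^{1/n}\le C_nb\log^{C_n}N$ for every $n$.

Define $N\times s$ matrices $\mathbf x,\mathbf e,\mathbf x^{(1)},\dots,\mathbf x^{(k)}$ as follows. For $a=(j,i)$, the column $\mathbf x_a$ is column $j$ of $\mathcal X$, and $\mathbf e_a$ is column $i$ of $\mathcal E$. The column $\mathbf x^{(l)}_a$ is the $l$th active regressor of equation $i$, or zero if there is none. Then

$$\xi_a=N^{-1/2}\mathbf x_a^\top\mathbf e_a,\qquad Kv=N^{-1}:\!\mathbf x\,\mathrm{diag}(v)\,\mathbf e^\top\!:.$$

Define $K^{(l)}$ in the same way, with $\mathbf x^{(l)}$ in place of $\mathbf e$. Each original coordinate is repeated at most $k^2$ times. Hence covariance matrices between rows $u$ and $t$ of these matrices have norm at most $C\varrho^{|u-t|}$.

Represent all these matrices as linear images of one standard Gaussian vector. Let $\partial,\partial'$ denote derivatives in unit directions. Bounds on derivatives refer to the supremum over directions.

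**Lemma 3.** *The moments of $\|\partial\xi\|$ are bounded, and $|\partial\partial'(v^\top\xi)|\le CN^{-1/2}\|v\|_\infty$. For deterministic $Q$ of bounded norm,*

$$\|Q\xi\|_\infty\prec1,\qquad\|\partial K\|\prec N^{-1/2},\qquad\sup_{\|v\|_\infty\le1}\|(\partial K)v\|\prec\delta.$$

*The last two bounds also hold for $K^{(l)}$.*

*Proof.* The derivatives of $\mathbf x,\mathbf e,\mathbf x^{(l)}$ have bounded Frobenius norm. In every $L^n$, the largest column norm of these matrices is $O(\sqrt N)$, and their operator norm is $O(\sqrt N+\sqrt s)=O(N\delta)$. The derivative bounds follow from the product rule and

$$\|\mathbf x\,\mathrm{diag}(v)\|\le\min\{\|v\|\max_a\|\mathbf x_a\|,\ \|v\|_\infty\|\mathbf x\|\}.$$

Each coordinate of $Q\xi$ is a centered Gaussian quadratic form of bounded variance. It is therefore subexponential, which gives the remaining bound. □

To compute means, call a centered product of two Gaussian factors with the same index $a\in\mathcal S$ a *node*. Each occurrence of $\xi$, $K$ or $K^{(l)}$ supplies one node. We consider sums of products of nodes in which every time index is shared by exactly two factors, and node indices are linked by deterministic matrices of bounded norm.

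Wick's formula expresses the mean as a sum over pairings of the factors, with no node paired to itself. A pairing arranges the nodes in cycles of length at least two, which we call *rings*. It also arranges the time indices in cycles, which we call *loops*. Let $n_T$ be the number of loops. Let $n_S$ be the number of components of the graph on the nodes formed by the pairs and the deterministic links. The time index of a $\xi$-node cannot form a loop by itself.

**Lemma 4.** *With at most six nodes, a pairing contributes $O(s^{n_S}N^{n_T})$ before normalization.*

*Proof.* Fix the time indices. Theorem 6 of [15] bounds the sum over node indices by $s^{\mathfrak r}$ times the product of the norms of the edge matrices. Here $\mathfrak r$ is computed from the forest of two-edge-connected components: an isolated vertex counts $1$, and each leaf of a nontrivial tree counts $1/2$. There are at most three rings, each two-edge-connected, so no tree has more than two leaves. Thus $\mathfrak r=n_S$. Summing the factors $\varrho^{|u-t|}$ over time gives $O(N)$ for each loop. □

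### A.2. Proof of Proposition 2

For $a=(j,i)$ and $b=(j',i')$,

$$(F^\top F)_{ab}=N^{-2}\sum_{u,t}:\!y_{uj}z_{ti}\!:\ :\!y_{uj'}z_{ti'}\!:.$$

Expand this into Wick polynomials of orders zero, two and four. Write $Q_h=E(y_{t+h}z_t^\top)$.

**Step 1: Orders zero and two.** One constant term is the target in (3.1). The other is $N^{-2}\sum_{u,t}(Q_{u-t})_{ji'}(Q_{u-t})_{j'i}$. By the argument used for $L_{gh}$, its norm is at most $N^{-1}\sum_h\|Q_h\|^2\le C/N$.

Contracting the two $y$'s or the two $z$'s gives a matrix as in Lemma 2, multiplied by at most $N^{-1}$. The other two contractions are

$$N^{-2}\sum_h(Q_h)_{j'i}\sum_{t\in J,\ t+h\in I}:\!y_{t+h,j}z_{ti'}\!:$$

and its transpose. Lemma 2 applies for each $h$. The expected norm of all second order terms is thus at most $C(\sqrt{k/N}+k/N)\log N$.

**Step 2: Order four.** The legs form two couples, $\{(u,j),(u,j')\}$ and $\{(t,i),(t,i')\}$. Apart from the factor $N^{-2}$, every flattening is a zero-one matrix. Its squared norm is at most its largest row sum times its largest column sum.

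Call a variable *free* if it appears on only one side of the flattening. In the product just described, a free time contributes at most $N$. Each of $a,b$ contributes at most $s$, $k$ or $1$, according as two, one or none of its coordinates are free.

For $\sigma_*$, a couple placed in the rows frees its time and one coordinate of $a$. A couple placed in the columns frees its time and one coordinate of $b$. A split couple frees no time and at most one coordinate of each index. Hence

$$\sigma_*^2\le\max(N^2s,\ N^2k^2,\ Nsk,\ s^2).$$

For $v_*$, a couple in the columns frees its time and one coordinate of each index. A split couple frees a single coordinate, and a couple in the rows frees only its time. The couples cannot both be in the columns, so $v_*^2\le\max(Nsk,N^2k^2)$. Lemma 1 bounds the fourth order term by

$$CN^{-2}\{N\sqrt s+s+(\sqrt{Nsk}+Nk)\log^3N\}\le C(\rho+\rho^2).$$

This proves (3.1).

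**Step 3: The Toeplitz part.** The arrays $(U_h)_{ut}=(N-|h|)^{-1/2}\mathbf 1(u-t=h)$, $|h|<N$, form an orthonormal basis of the range of $P$. In this basis, $N(PF)^\top$ has entries $\sum_{u,t}(U_h)_{ut}:\!y_{uj}z_{ti}\!:$.

The flattening with only $a$ in the rows has squared norm $2N-1$. The one with only $h$ in the columns has squared norm at most $s$. The one with exactly the two legs in the rows has norm $1$. Every other flattening entering $\sigma_*$ or $v_*$ separates the legs, and has squared norm at most $k\sum_h(N-|h|)^{-1}\le Ck\log N$. Lemma 1 gives $E\|PF\|\le C\rho$. □

### A.3. Proof of Proposition 3

The bound for $\widehat H$ is Lemma 2 with $Q=I_p$. Let $D=\widehat B-B$, and let $D_0$ be the matrix identified with $N^{-1/2}H^{-1}\xi$.

**Step 1: The norm of $D$.** Column $i$ of $D_0$ is $N^{-1}\sum_tQ_ix_te_{ti}$. Here $Q_i$ is the inverse covariance of the active regressors of equation $i$, padded with zeros. We have

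$$\Big\|\sum_iQ_i^2\Big\|\le Ck,\quad\|Q_i\|_F^2\le Ck,\quad\Big\|\sum_iw_iQ_i\Big\|_F^2\le Ck^2\|w\|^2,\quad\|Q_i\|\le C.$$

These bound the squared norms of the four flattenings of $ND_0$ entering $\sigma_*$ by $CNk$, $CNk$, $Ck^2$ and $C$. Hence $\|D_0\|=O_p(\sqrt{k/N}\log N)$.

The coordinates of $\xi$ are subexponential, so $\|\xi\|_\infty=O_p(\log N)$. Since $\widehat H$ is block diagonal, the largest column norm of $D-D_0$ is $O_p(k\log^2N/N)$. Each row has at most $k$ nonzero entries, so

$$\|D-D_0\|=O_p\Big(\frac{k^{3/2}\log^2N}N\Big).\quad\text{Also,}\quad\|D-D_0\|_F=O_p\Big(\frac{\sqrt{sk}\log N}N\Big).\tag{A.1}$$

By (C2), $\|D\|=O_p(\sqrt{k/N}\log N)$ and $\|D\|_F=O_p(\sqrt{s/N})$.

**Step 2: The residuals.** We have $\widehat K=K+\bar K-R-\bar R$, where

$$(\bar Rv)_{ut}=N^{-1}v^\top H_{u-t}\mathrm{vec}(D)_{\mathcal S},\qquad(Rv)_{ut}=N^{-1}x_u^\top VD^\top x_t-(\bar Rv)_{ut}.$$

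The matrix $VD^\top$ is supported on a deterministic set of at most $sk$ pairs, of degree at most $k^2$. Let $F$ be the map of Proposition 2 for this set, with $y=z=x$. Then $Rv=F(VD^\top)$, and

$$\|R\|\le\|F\|\|D\|,\qquad\|\bar R\|\le CN^{-1/2}\|D\|_F.\tag{A.2}$$

Since $\rho(sk,k^2)=\sqrt k\rho_N$, we have $\|F\|=O_p(1+\sqrt k\rho_N)$. By (C2), both terms in (A.2) are $O_p(\rho_N)$. □

### A.4. Proof of Proposition 1

(a) The Hanson–Wright inequality and a union bound give $\max_j\widehat\Gamma_{jj}=O_p(1)$. They also show that the largest absolute entry of $\mathcal X^\top\mathcal E/N$ is $O_p(\sqrt{\log(qN)/N})$. By Proposition 3, the largest column norms of $D$ and $N^{-1/2}\mathcal XD$ are $o_p(\lambda)$. Hence all entries of $\mathcal X^\top\widehat{\mathcal E}/N$ are uniformly $o_p(\lambda)$.

With probability tending to one, the active estimates therefore exceed $\gamma\lambda$ in absolute value. A sufficiently small perturbation $U\ne0$ then increases (2.2) by at least $\|\mathcal XU\|_F^2/(2N)+(\lambda/2)\sum_{a\notin\mathcal S}|U_a|$. This is positive because $\widehat H$ is positive definite.

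(b) We use Theorem 2.2 of [7]. For a polynomial $f$ of a standard Gaussian vector, it bounds the total variation distance to the normal law with the same mean and variance by

$$2\sqrt5\,(E\|\nabla f\|^4)^{1/4}(E\|\nabla^2f\|^4)^{1/4}/\mathrm{var}(f).\tag{A.3}$$

Expand

$$w^\top\widehat H^{-1}\xi=w^\top H^{-1}\xi-w^\top H^{-1}(\widehat H-H)H^{-1}\xi+O_p(\sqrt s\log^2N/N).$$

The first term has variance $w^\top\Sigma_{\mathcal S}w$ and is asymptotically normal by (A.3) and Lemma 3. The nonzero entries of $\widehat H$ are the numbers $\mathbf x_a^\top\mathbf x_a^{(l)}/N$, so $\|\partial\widehat H\|_F\prec N^{-1/2}$. Moreover, $\|(\partial\widehat H)v\|\le\sqrt k\|\partial\widehat H\|_F\|v\|_\infty$. The gradient of the second term is thus $\prec N^{-1/2}$. By the Gaussian Poincaré inequality, that term is within $o_p(1)$ of its mean, which we take as $b_N(w)$. □

## Appendix B: Proof of the main results

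### B.1. Proof of Theorem 1

Put $\bar M=M+\bar K^\top\bar K$, so that $H^{-1}\bar MH^{-1}=\Sigma_{\mathcal S}+\Lambda$. For every $v$,

$$\|(K+\bar K)v\|^2-v^\top\bar Mv=v^\top(K^\top K-M)v+2\langle PKv,\bar Kv\rangle.$$

Since $\|v\|^2+\|\bar Kv\|^2\le Cv^\top\bar Mv$, Propositions 2 and 3 give

$$\|\bar M^{-1/2}\widehat M\bar M^{-1/2}-I\|=O_p(\rho_N).\tag{B.1}$$

The expansion follows from $\|\bar M\|\le C(1+\|\Lambda\|)$ and $\|\widehat H^{-1}-H^{-1}\|=O_p(\rho_N)$. The upper bound for $\|\Lambda\|$ follows from (2.3). For the lower bound, the top block of $\Psi_1$ is $\Sigma_e$, so $\|\psi_1\|^2\ge p_0/\kappa^2$. □

### B.2. Proof of Theorem 2

Let $I=\{t\le N/2\}$ and $J=\{t>N/2\}$. Then

$$v^\top(\widehat\Sigma_{e,J}\otimes\widehat\Gamma_I)^{(\mathcal S)}v=\frac{N^2}{|I||J|}\big\|(\widehat Kv)_{I\times J}\big\|^2.$$

The array $\bar Kv$ vanishes on $I\times J$. By Propositions 2 and 3, the right side equals $v^\top Mv+O_p(\rho_N)$, uniformly over unit vectors $v$. Conjugating by $\widehat H^{-1}$ completes the proof. □

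### B.3. Proof of Theorem 3

We embed many problems of estimating a proportion of explained variance. For a single such problem, the rate $\sqrt p/N$ is known; see [17].

**Step 1: A prior.** The data are equivalent to the $n=N+1$ independent $N(0,\Sigma_e)$ vectors $\sqrt{1-\phi^2}X_0,e_1,\dots,e_N$. Put $m=\lfloor p/2\rfloor$ and $\varepsilon=\frac14\min(1,\sqrt m/n)$. For $i\le m$, independently draw $\vartheta_i$ uniformly from $\{1/4,1/4+\varepsilon\}$ and $g_i$ from $N(0,I_m)$. Let $\Sigma_e$ be the conditional covariance of $(Y,U)$, where

$$Y_i=\sqrt{\vartheta_i/m}\,g_i^\top U+\sqrt{1-\vartheta_i}\,Z_i$$

and $U,Z$ are independent $N(0,I_m)$ vectors. If $p$ is odd, append an independent standard normal coordinate.

With probability at least $1-e^{-m/2}$, the matrix with rows $g_i^\top$ has norm at most $3\sqrt m$. The map $(Z,U)\mapsto(Y,U)$ and its inverse then have norms at most $3+\sqrt2<\sqrt{20}$, so $\Sigma_e$ is admissible.

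Let $\chi_i=\|g_i\|^2/m$. The row sums of the $(Y,U)$ block of $R_e\circ R_e$ are

$$f_i=\frac{\vartheta_i\chi_i}{1-\vartheta_i+\vartheta_i\chi_i}.$$

They satisfy $|f_i-\vartheta_i|\le|\chi_i-1|/2$, so $E(f_i-\vartheta_i)^2\le1/(2m)$. Let $\check f$ be the corresponding row sums of $\check\Sigma/(1-\phi^2)$. By (4.1),

$$\|\check\Sigma-\Sigma_{\mathcal S}\|\ge(1-\phi^2)\|\check f-f\|/\sqrt m.\tag{B.2}$$

**Step 2: Testing.** Condition on the $n\times m$ data matrix $\mathbb U$ of $U$, and put $Q=\mathbb U\mathbb U^\top/m-I$. After integrating out the $g_i$, the pairs formed by $\vartheta_i$ and the data column of $Y_i$ are independent over $i$. Given $\vartheta_i$, that column has law $N(0,I+\vartheta_iQ)$.

Since $Q\succeq-I$ and $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback–Leibler divergence between the two possible laws is at most $\varepsilon^2\|Q\|_F^2$. The mean of this bound is $\varepsilon^2n(n+1)/m\le1/8$. By Pinsker's inequality, every test of $\vartheta_i$ errs with probability at least $3/8$.

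Round each $\check f_i$ to the nearer possible value of $\vartheta_i$. With probability at least $1/6$, at least a quarter of these decisions are wrong, and then $\|\check f-\vartheta\|^2/m\ge\varepsilon^2/16$. By Markov's inequality, $\|f-\vartheta\|^2/m\le\varepsilon^2/64$ except with probability $32/(m\varepsilon^2)$. On both events, $\|\check f-f\|/\sqrt m\ge\varepsilon/8$.

For large $C_0$, we have $1/6-32/(m\varepsilon^2)-e^{-m/2}\ge1/8$. The claim now follows from (B.2). □

### B.4. Proof of Theorem 4

Put $\zeta=\sqrt N\delta+\sqrt s\delta^2$, so that $\sqrt s\,\delta\zeta\asymp\tau_N$. Write $\doteq$ for equality up to $O_p(\tau_N\log^CN)$. The quantities $s/N$, $s^2/N^3$ and $s^3/N^4$ are all $O(\tau_N)$.

**Step 1: Reduction to polynomials.** Replace $D$ by $D_0$ in $R$ and $\bar R$. By (A.1) and (A.2), this changes $\widehat K$ by $O_p(N^{-1/2}\delta\log^2N)$. By (B.1), the relative change in $W=O_p(s)$ has the same order, so the change is $\doteq0$. We keep the same symbols after this replacement. Then

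$$Rv=N^{-1/2}\sum_{l\le k}K^{(l)}(v\circ G_l\xi),\qquad(\bar Rv)_{ut}=N^{-3/2}v^\top H_{u-t}H^{-1}\xi.$$

Here $(G_l\xi)_{(j,i)}$ is the coordinate of $H^{-1}\xi$ for the $l$th active regressor of equation $i$, or zero if there is none. In particular, $\|G_l\|\le C$.

Set $K_1=K-R-\bar R$ and $\Delta=K^\top K-EK^\top K$. Proposition 2 and Lemma 3 give

$$\|K\|,\|K^{(l)}\|\prec1,\qquad\|R\|\prec N^{-1/2},\qquad\|\bar R\|,\|PK\|,\|\Delta\|\prec\delta.$$

We have $K^\top\bar R=(PK)^\top\bar R$, and $\|EK^\top K-M\|\le C/N$ by Appendix A.2. Therefore

$$\|K_1^\top K_1-M-\Delta\|\prec N^{-1/2}+\delta^2.\tag{B.3}$$

Let $G=\bar M^{-1}$, $\eta=G\xi$ and

$$\widehat\Delta=\widehat M-\bar M=K_1^\top K_1-M+\bar K^\top PK_1+(PK_1)^\top\bar K.$$

Since $\|\bar KG^{1/2}\|\le1$, we have $\|G^{1/2}\widehat\Delta G^{1/2}\|\prec\delta$. Expanding the inverse to second order leaves a remainder of order $s\delta^3$, up to logarithms. Thus

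$$W\doteq\xi^\top G\xi-\eta^\top\widehat\Delta\eta+\|G^{1/2}\widehat\Delta\eta\|^2.\tag{B.4}$$

**Step 2: The leading term.** In the basis $U_h$, (2.3) gives

$$\mathrm{tr}(I-GM)=\mathrm{tr}(\bar KG\bar K^\top)\le\sum_h\min(1,C\|\psi_h\|^2/N)\le C\sqrt{s/N}.\tag{B.5}$$

Hence $M^{-1}-G$ and $M^{-1}-GMG$ are positive semidefinite with traces $O(\sqrt{s/N})$. It also follows that $\xi^\top G\xi\doteq\xi^\top M^{-1}\xi$ and $\|\bar K\eta\|\prec(s/N)^{1/4}\le\zeta$.

The variable $\xi^\top M^{-1}\xi$ has mean $s$. In its second moment, pairings with two rings contribute $s^2+2s$. Pairings with one ring have $n_S=n_T=1$ and contribute $O(s/N)$. By Lemma 3, its gradient and Hessian have $L^4$ norms $O(\sqrt s)$ and $O(1)$. Then (A.3) yields

$$Z_N:=(\xi^\top M^{-1}\xi-s)/\sqrt{2s}\to_dN(0,1).$$

**Step 3: Concentration of the other terms.** By Wick's formula, $\mu_0=E(K\eta)$ and $\mu_1=E(\bar R\eta)$ are Toeplitz. Their entries at $u-t=h$ are, respectively,

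$$N^{-3/2}\Big\{\mathrm{tr}(GM_h)+\sum_g\mathrm{tr}(GL_{g,h-g})\Big\},\qquad N^{-3/2}\mathrm{tr}(GH_hH^{-1}M).\tag{B.6}$$

Both have norm at most $Cs/N\le C\sqrt s\delta$. Put $\mu=\mu_0-\mu_1$.

By Lemma 3, the derivatives of $PK\eta$ and $\bar R\eta$ are $\prec\delta$. These arrays lie in a space of dimension $2N-1$, so the Poincaré inequality gives

$$\|PK\eta-\mu_0\|+\|\bar R\eta-\mu_1\|\prec\sqrt N\delta\le\zeta.\tag{B.7}$$

Let $w=G\bar K^\top\mu$, which has norm at most $Cs/N$, and define

$$T_1=\eta^\top\Delta\eta,\qquad T_2=\langle K\eta,R\eta\rangle,\qquad T_3=\eta^\top\Delta G\Delta\eta,\qquad T_4=w^\top\Delta\eta.$$

Expanding $\|K_1\eta\|^2$, and using (B.7) and $\|\bar K\eta\|\prec\zeta$, gives

$$\eta^\top\widehat\Delta\eta\doteq T_1-2T_2-2\langle\mu_0,\mu_1\rangle+\|\mu_1\|^2.\tag{B.8}$$

By the same bounds and (B.3), the vectors $G^{1/2}\widehat\Delta\eta$ and $G^{1/2}(\Delta\eta+\bar K^\top\mu)$ differ by $\prec\zeta$. Both have norm $\prec\sqrt s\delta$, so

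$$\|G^{1/2}\widehat\Delta\eta\|^2\doteq T_3+2T_4+\mu^\top\bar KG\bar K^\top\mu.\tag{B.9}$$

Lemma 3 gives $\|\partial(K\eta)\|\prec1$ and $\|\partial(R\eta)\|\prec N^{-1/2}$, whence $|\partial T_2|\prec\sqrt{s/N}$. It also gives

$$|\partial T_1|\le2\|\Delta\eta\|\|\partial\eta\|+2\|K\eta\|\|(\partial K)\eta\|\prec\sqrt s\delta,$$

$$\|\partial(\Delta\eta)\|\le\|\Delta\|\|\partial\eta\|+\|K\|\|(\partial K)\eta\|+\|\partial K\|\|K\eta\|\prec\zeta.$$

Thus $|\partial T_r|\prec\tau_N$ for $r=1,\dots,4$. By the Poincaré inequality, $T_r\doteq ET_r$.

**Step 4: The four means.** We apply Lemma 4. Centering $\Delta$ excludes the ring formed by its two nodes. Hence at most one of the two time indices of each $\Delta$ forms a loop by itself.

*The term $T_1$.* There are four nodes, and the normalization is $N^{-3}$. The pairings in which each $K$-node forms a ring with its linked $\xi$-node sum to $\|\mu_0\|^2$. All others have $n_S=1$ and $n_T\le2$. Hence $ET_1=\|\mu_0\|^2+O(s/N)$.

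*The term $T_2$.* There are five nodes, and the normalization is $N^{-4}$. Since $E(e_tx_t^\top)=0$, only the time $u$ can form a loop by itself. Thus $n_T\le3$, and pairings with $n_S=1$ contribute $O(s/N)$. If $n_S=2$, the nodes of $K\eta$ form one ring and those of $R\eta$ form another. All times then lie on one loop, and the contribution is $O(s^2/N^3)$. Hence $ET_2\doteq0$.

*The term $T_4$.* The three nodes form one ring, $n_T\le2$, and the normalization is $N^{-5/2}$. Represent $w$ by an edge to a new vertex, carrying the matrix $w\mathbf 1^\top/s$ of norm $\|w\|/\sqrt s$. The graph still has $\mathfrak r=1$. Hence $|ET_4|\le C\sqrt{s/N}\,\|w\|=O(\tau_N)$.

*The term $T_3$.* Number the nodes $0,\dots,5$ according to

$$T_3=\sum\xi_{a_0}G_{a_0a_1}\Delta_{a_1a_2}G_{a_2a_3}\Delta_{a_3a_4}G_{a_4a_5}\xi_{a_5}.$$

The normalization is $N^{-5}$, and $n_T\le4$. Pairings with $n_S=1$ contribute $O(s/N)$. If $n_S=3$, the rings are $\{0,1\},\{2,3\},\{4,5\}$ and $n_T=1$, giving $O(s^3/N^4)$. If $n_S=2$, one of these three pairs is a ring, and there are two cases.

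- Suppose $\{0,1\}$ is a ring; the case $\{4,5\}$ is symmetric. Its three times lie on one loop, which reaches a fourth time through node 2. The remaining times cannot form two loops, so $n_T\le2$.
- Suppose $\{2,3\}$ is a ring. No time then forms a loop by itself, so $n_T\le3$. Equality requires all loops to have length two, which forces the rings $\{1,4\}$ and $\{0,5\}$.

Pairings with $n_S=2$ and $n_T\le2$ contribute $O(s^2/N^3)$. The sum of all pairings with rings $\{2,3\},\{1,4\},\{0,5\}$ therefore gives

$$ET_3\doteq\mathrm{tr}\{\Omega(G)\,\Omega(GMG)\},\qquad\Omega(Q)=E(KQK^\top).$$

**Step 5: The shift.** Combining (B.4), (B.8) and (B.9), we obtain

$$W\doteq\xi^\top M^{-1}\xi+\mathrm{tr}\{\Omega(G)\Omega(GMG)\}-\mu^\top(I-\bar KG\bar K^\top)\mu.\tag{B.10}$$

For symmetric $Q$, the entry of $\Omega(Q)$ at $((u,t),(u',t'))$ is

$$N^{-2}\{\mathbf 1(t=t')\,\mathrm{tr}(QM_{u-u'})+\mathrm{tr}(QL_{u-t',u'-t})\}.$$

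By (B.5) and (2.3), we may replace $G$ and $GMG$ by $M^{-1}$ here and in (B.6). This changes (B.10) by $O\{(s/N)^2(sN)^{-1/2}\}=O(\tau_N)$. Summing the squared entries, the trace term becomes

$$\frac{s^2}{N^2}\Big\{\sum_hm_h^2+\sum_{g,h}l_{gh}^2+O(N^{-1})\Big\}.$$

The last quadratic form in (B.10) equals $\min_v\{\|\mu-\bar Kv\|^2+v^\top Mv\}$. After rescaling $v$ by $s/\sqrt N$, it becomes

$$\frac{s^2}{N^2}\min_v\Big\{\sum_h\Big(1-\frac{|h|}N\Big)_+(\nu_h-\psi_h^\top v)^2+Nv^\top Mv\Big\}.$$

The minimizer satisfies $N\|v\|^2\le C$. By (2.3), removing the weights changes the minimum by $O(N^{-1}+s/N^2)$. This proves (3.3).

Finally, (C4) gives $\tau_N\le CN^{-c}(\sqrt s+s^2/N^2)$ for some $c>0$. Parts (a) and (b) follow from $\chi^2_{s,1-\alpha}=s+\sqrt{2s}\{z_{1-\alpha}+o(1)\}$. □
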